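# Optimal Rates for Learning Orderly Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An orderly regression tree is a regression tree on $d$ binary attributes whose leaf values increase from left to right. Kalai (2005) showed that such trees are learnable in polynomial time, even when they have exponentially many leaves. If the tree were known, estimating its leaf values would be one-dimensional isotonic regression. We determine the cost of not knowing it.

Statistically, the cost is a factor of $d$ in the sample size: up to logarithms, the minimax value of $\mathbf E|h(X)-f(X)|^p$ is $(d/n)^{p/3}$ for $1\le p\le 2$. Computationally, there is a threshold at $p=3/2$. We give an algorithm that runs in time $\tilde O(nd^2)$, outputs an orderly tree, and has error $\tilde O((d/n)^{\min\{p/3,\,1/2\}})$ under every distribution. Under the hypergraphic planted clique conjecture, no polynomial-time algorithm has a better exponent. Thus efficiency is free in absolute error, while in squared error it changes the rate from $(d/n)^{2/3}$ to $(d/n)^{1/2}$. The algorithm rests on a minimax splitting rule with one step of lookahead.

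## 1 Introduction

Let $\mathcal X=\{0,1\}^d$. An *orderly regression tree* (ORT) is a decision tree over $\mathcal X$, with leaf values in $[0,1]$, in which every internal node has a low child and a high child. No leaf under the low child may exceed a leaf under the high child. Either value of the tested attribute may lead to the low child. The size is unrestricted, and the function computed need not be monotone in any attribute. We use the term ORT for both the tree and the function.

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)\in\mathcal X\times[0,1]$. The only assumption is that $f(x)=\mathbf E[Y\mid X=x]$ is an ORT. The error of a predictor $h$ is
$$\xi_p(h)=\mathbf E\,|h(X)-f(X)|^p,\qquad 1\le p\le 2 .$$
In particular, $\xi_2$ is the excess squared prediction error.

Kalai (2005) introduced ORTs to illustrate correlation boosting. His Lemmas 8 and 9 reach $\xi_2\le\epsilon$ after about $d^3\epsilon^{-15/2}$ boosting iterations, from a polynomial number of examples. A learner who was told the tree, but not the leaf values, could instead use isotonic regression and obtain $\xi_p$ of order $n^{-p/3}$. How close to this can one come without being told the tree, and how close in polynomial time?

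Throughout, $n\geq 2$, $\delta\in(0,1/2)$, and
$$L=\lceil 10\log_2(n/\delta)\rceil,\qquad \Delta=\frac{dL^3}{n},\qquad
r_p=\begin{cases}\Delta^{p/3}& p<3/2,\\ L\,\Delta^{1/2}& p=3/2,\\ \Delta^{1/2}& p>3/2.\end{cases}$$
Constants written $C_p$ or $O_p(\cdot)$ depend only on $p$. Other constants are absolute, except in Appendix A.

**Theorem 1.** *There is a randomized algorithm which, whenever $f$ is an ORT, outputs an ORT $T$ such that, with probability at least $1-\delta$,*
$$\xi_p(T)\le C_p\,r_p\qquad\text{for all }p\in[1,2].$$
*Its runtime is $O(nd^2L^2)$.*

### 1.1 Optimality

Section 2 gives matching lower bounds. Ignoring logarithms, the rates are as follows.

| | $1\le p\le 3/2$ | $3/2<p\le 2$ |
|---|---|---|
| unlimited time | $(d/n)^{p/3}$ | $(d/n)^{p/3}$ |
| polynomial time | $(d/n)^{p/3}$ | $(d/n)^{1/2}$ |

The optimality of the exponent in the lower right entry is conditional on the hypergraphic planted clique conjecture. Everything else is unconditional.

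The algorithm has two stages. The first builds a regression graph, that is, a regression tree with merges. The second turns any predictor into an ORT, at a cost no larger than the minimax rate.

### 1.2 Related work

The closest work is that of Kalai (2005, 2007); the second paper calls ORTs uphill decision trees. Both establish polynomial learnability. We know of no earlier determination of the statistical or the computational rate for this class. Algorithms for single-index models (Kalai and Sastry, 2009; Kakade et al., 2011) do not apply, since those models are monotone in each attribute. For the rates of isotonic regression, see Zhang (2002).

Removing one literal at a time goes back to Rivest (1987). Kearns and Schapire (1994) learn probabilistic decision lists with decreasing probabilities by removing the literal with the most extreme mean. Our rule adds lookahead because a whole subtree, not a constant, hangs from each literal. We use merges to limit growth, as Mansour and McAllester (2002) do. Chen et al. (2020) use an improper learner to guide a proper one for halfspaces, and our second stage has the same aim.

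To reuse the sample at every split, we borrow from differential privacy. Charging an example only when it is removed is due to Gupta et al. (2010) and Kaplan et al. (2021). That privacy implies generalization is due to Dwork et al. (2015) and Bassily et al. (2016); Feldman and Steinke (2017) give a multiplicative form. Lemma 2 combines these ideas, with a direct proof in the style of Chatterjee (2007).

Diakonikolas et al. (2023) found a $1/\epsilon^2$ sample barrier for statistical query algorithms that learn noisy halfspaces. Our lower bound has the same exponent. It is an average-case reduction in the tradition of Berthet and Rigollet (2013), and it uses edge cloning as in Brennan et al. (2018).

## 2 ORTs and the limits of estimation

There are doubly exponentially many ORTs. However, each level set $\{x:f(x)\ge\tau\}$ is a decision list, so $O(Kd\log 2d)$ bits describe $f$ to accuracy $1/K$. This count gives the statistical rate.

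**Theorem 2.** *Let $2\le d\le n\le 2^d$ and $p\in[1,2]$. Some estimator has expected error $\mathbf E\,\xi_p=O\big((d\ln(2d)/n)^{p/3}\big)$ whenever $f$ is an ORT. Every estimator has $\mathbf E\,\xi_p=\Omega\big((d/n)^{p/3}\big)$ for some distribution whose regression function is an ORT.*

The proof is in Appendix C. The estimator searches exhaustively.

For large $p$, an estimator with this rate must find small regions on which $f$ jumps by a constant. Such a region can hide a planted clique. Let $\mathcal H_k(N)$ be the random hypergraph on $N$ vertices in which each $k$-set is an edge independently with probability $1/2$. Let $\mathcal H_k(N,\kappa)$ be obtained by adding all $k$-subsets of a uniformly random set of $\kappa$ vertices. We use the following form of a standard assumption (Zhang and Xia, 2018; Luo and Zhang, 2020; Brennan and Bresler, 2020).

**Hypergraphic planted clique conjecture.** *For every fixed $k\ge3$ and $\alpha\in(0,1/2)$, no randomized polynomial-time test distinguishes $\mathcal H_k(N)$ from $\mathcal H_k(N,\lfloor N^\alpha\rfloor)$ with both error probabilities tending to zero.*

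**Theorem 3.** *Assume this conjecture. Fix $p\in[1,2]$, $\gamma>0$ and a rational $c>1$. There is no polynomial-time learner that, for all large $d$ and $n=\lceil d^c\rceil$, has $\mathbf E\,\xi_p\le(d/n)^{1/2+\gamma}$ whenever $f$ is an ORT. The learner may output any hypothesis that can be evaluated in polynomial time.*

The proof is in Appendix A. Since $c$ is arbitrary, the theorem also excludes every rate of the form $\mathrm{poly}(d)\,n^{-1/2-\gamma}$.

## 3 Minimax Splits: Definitions and Learning

We assume from now on that $\Delta$ is below a small absolute constant. Otherwise a constant predictor satisfies all our upper bounds.

A *literal* is a set $\{x:x_i=0\}$, a set $\{x:x_i=1\}$, or $\mathcal X$ itself. We write $f^i=f(X^i)$. For a set $S$ of example indices and a literal $\ell$, we write $S\cap\ell=\{i\in S:X^i\in\ell\}$. The algorithms use orderliness only through the next lemma.

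**Lemma 1.** *Let $f$ be an ORT and let $S\subseteq\mathcal X$ be nonempty. There are $t\in[0,1]$ and literals $\ell_-,\ell_+$, each meeting $S$ and together covering it, such that $f\le t$ on $S\cap\ell_-$ and $f\ge t$ on $S\cap\ell_+$. If $f$ is not constant on $S$, the two literals can be taken complementary.*

*Proof.* If $f$ is constant on $S$, take $\ell_-=\ell_+=\mathcal X$. Otherwise descend the tree to the first node that divides $S$, and take its low and high sides. □

Here is the idea, with exact means. Suppose we want a part of $S$ on which $f\le b$ *pointwise*, although we can see only averages. If some literal has mean at least $b$, we set it aside for later. If none does, then $t<b$, because $\ell_+$ has mean at least $t$. In that case we choose $\ell$ to attain
$$\min_{\ell}\ \max_{\ell'}\ \big(\text{mean of }f\text{ on }S\cap\ell\cap\ell'\big),$$
ignoring empty sets. The choice $\ell=\ell_-$ shows that this value is at most $t$. So $f$ has mean at most $t$ on $S\cap\ell\cap\ell_+$, where it is pointwise at least $t$. It therefore equals $t$ there, and $f\le t<b$ on all of $S\cap\ell$. We have certified $\ell$ without identifying the true split.

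With noisy labels we randomize each comparison. Let $\sigma(z)=1/(1+e^{-z})$. A *trial* with statistic $Z$ and slack $\Lambda$ succeeds with probability
$$\sigma\big(L(2-Z/\Lambda)\big).\tag{1}$$
Except with probability $e^{-L}$, it succeeds if $Z\le\Lambda$ and fails if $Z>3\Lambda$. Figure 1 gives the resulting procedure.

> **Low pass.** Input: examples $S$, threshold $b$, tolerance $\varepsilon$, slack $\Lambda$.
>
> While $S\neq\emptyset$, perform the following *step*. Run the trials below in order, over the literals $\ell$ that meet $S$, until one succeeds.
>
> 1. *Defer.* For each $\ell$, run a trial with $Z=\sum_{i\in S\cap\ell}(b-\varepsilon-Y^i)$.
> 2. *Release.* For $\theta=0,\varepsilon,2\varepsilon,\dots$ up to $1+2\varepsilon$, and for each $\ell$, run a trial with $Z=\max_{\ell'}\sum_{i\in S\cap\ell\cap\ell'}(Y^i-\theta)$.
>
> Mark $S\cap\ell$ as deferred or released, according to the successful trial, and remove it from $S$. If no trial succeeds, defer and remove all of $S$.
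>
> A **high pass** with threshold $a$ is a low pass with labels $1-Y^i$ and threshold $1-a$.

*Figure 1: One pass.*

An attribute can be used in at most one step other than the last, because a second use empties $S$. Hence a pass has at most $d+1$ steps. We regard it as a decision list on $\mathcal X$ with at most $d$ splits, whose last rule takes all remaining points. A pass on no examples defers everything.

The passes are assembled into a search for the value $f(x)$. Put
$$w_j=(3/4)^j,\qquad \varepsilon_j=\sqrt{\Delta/w_j},\qquad \Lambda_j=210L^2/\varepsilon_j ,$$
and let $J$ be least with $w_J\le\Delta^{1/3}$. Then $J\le L$, and
$$Ld\Lambda_j/w_j=210\,n\varepsilon_j .\tag{2}$$
The *bins* of level $j$ are the intervals $[u,u+w_j]$ with $u=\min\{kw_j/9,\,1-w_j\}$ for $k=0,1,\dots$. There are at most $9/w_j$ of them. Every subinterval of $[0,1]$ of length $2w_j/3=8w_{j+1}/9$ lies in a bin of level $j+1$.

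> Place all examples in the bin $[0,1]$. For $j=0,\dots,J-1$ and each bin $[u,u+w_j]$ of level $j$:
>
> 1. Let $a=u+w_j/3$ and $b=u+2w_j/3$. Fix bins $I_-\supseteq[u,b]$ and $I_+\supseteq[a,u+w_j]$ of level $j+1$.
> 2. Run $2L$ passes with tolerance $\varepsilon_j$ and slack $\Lambda_j$. Odd passes are low, with threshold $b$. Even passes are high, with threshold $a$. The first pass receives the examples in the bin, and each later pass receives those deferred by its predecessor.
> 3. Send points released by a high pass to $I_+$. Send all other points to $I_-$.
>
> The bins of level $J$ are leaves, and each predicts its midpoint.

*Figure 2: The regression graph learning algorithm.*

The output is a regression graph $G$ with $O(dL\Delta^{-1/3})$ nodes.

**Runtime.** We count arithmetic operations and random draws. A pass on $m$ examples maintains the count and label sum of every $S\cap\ell\cap\ell'$ in total time $O(md^2)$. Given this table, a step takes time $O(d^2/\varepsilon_j)$. Level $j$ has $O(Ld/w_j)$ steps, and $w_j\varepsilon_j\ge\Delta\ge d/n$. Each level therefore takes time $O(nd^2L)$, and the total is $O(nd^2L^2)$.

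## 4 ORT Analysis

This section proves the guarantee for the first stage.

**Theorem 4.** *If $f$ is an ORT, then with probability at least $1-\delta$ the graph $G$ of Figure 2 satisfies $\xi_p(G)\le C_pr_p$ for all $p\in[1,2]$.*

The sets that the algorithm examines depend on the labels. A union bound over all subcubes would lose a further factor of $d$ in the sample size. We avoid this loss because each label takes part in few *successful* trials. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $Y^1,\dots,Y^n\in[0,1]$ be independent, with means $f^i$. Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/(210L)$. Consider a procedure that runs a bounded number of trials. Earlier outcomes determine whether trial $k$ occurs and, if so, a set $A_k\subseteq[n]$, a number $\eta_k\in(0,\eta]$ and a function $z_k$. The trial succeeds with probability $\sigma(z_k(Y))$. Assume:*

*(a) $z_k$ depends only on the labels in $A_k$, and changing one label changes it by at most $\eta_k$;*

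*(b) for every outcome sequence and every $i$, the sum of $\eta_k$ over successful trials with $i\in A_k$ is at most $20L\eta$.*

*Then, for any set $U\subseteq[n]$ determined by the outcomes, with probability at least $1-4ne^{-L}$,*
$$\Big|\sum_{i\in U}(Y^i-f^i)\Big|\le\varepsilon|U|+210L^2/\varepsilon .\tag{3}$$

Call a run of Figure 2 *clean* if the following hold at every level $j$:

- Every trial with $Z\le\Lambda_j$ succeeds, and every trial with $Z>3\Lambda_j$ fails.
- At every step, (3) holds with $\varepsilon=\varepsilon_j$ for all the sets $U=S\cap\ell\cap\ell'$.

**Lemma 3.** *The run is clean with probability at least $1-\delta/2$.*

*Proof.* Condition on $X^1,\dots,X^n$, and apply Lemma 2 with $\varepsilon=\varepsilon_j$ to the trials of levels $0,\dots,j$. By (1), a trial at level $j'$ satisfies (a) with $A_k=S\cap\ell$ and $\eta_k=\varepsilon_{j'}/(210L)$. An example belongs to at most one successful trial in each pass, and hence to at most $2L$ at each level. Since $\sum_{j'\le j}\varepsilon_{j'}\le8\varepsilon_j$, condition (b) holds.

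Index the sets by level, bin, pass, step, $\ell$ and $\ell'$, taking the empty set for a step that does not occur. There are at most $n^5$ sets and at most $n^5$ trials. The probability of failure is at most $5n^6e^{-L}\le\delta/2$. □

We also use a standard consequence of the multiplicative Chernoff bounds. Let $\Phi$ be a fixed finite family of functions $\mathcal X\to[0,1]$, and let $\hat{\mathbf E}$ denote the average over $m$ independent examples. With probability at least $1-2e^{-L}$, every $\phi\in\Phi$ satisfies
$$\mathbf E\phi\le2\hat{\mathbf E}\phi+O\Big(\frac{\ln|\Phi|+L}{m}\Big),\qquad \hat{\mathbf E}\phi\le2\mathbf E\phi+O\Big(\frac{\ln|\Phi|+L}{m}\Big).\tag{4}$$

### 4.1 Existence of a certified split

**Lemma 4.** *In a clean run, suppose that a step of a low pass removes the set $U$. If $U$ is deferred, then*
$$\sum_{i\in U}(b-f^i)\le2\varepsilon|U|+4\Lambda .$$
*If $U$ is released, then*
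$$\sum_{i\in U}(f^i-b)_+\le3\varepsilon|U|+4\Lambda .$$

*Proof.* A successful deferral trial has $Z\le3\Lambda$. Together with (3), this gives the first bound.

Suppose that all deferral trials fail. Apply Lemma 1 to the points of $S$. If $t\ge b$, then (3) shows that the deferral statistic of $\ell_+$ is at most $\Lambda$, and that trial would have succeeded. Hence $t<b$.

For $\theta\ge t+\varepsilon$, (3) shows that the release statistic of $\ell_-$ is at most $\Lambda$. Some release trial therefore succeeds, say for $\ell$, with $\theta\le t+2\varepsilon$. Put $U=S\cap\ell$ and $U'=U\cap\ell_+$. On $U\setminus U'$ we have $f\le t<b$, and on $U'$ we have $f\ge t$. Thus
$$\sum_{i\in U}(f^i-b)_+\le\sum_{i\in U'}(f^i-t)\le\sum_{i\in U'}(Y^i-\theta)+3\varepsilon|U'|+\Lambda .$$
The last sum is at most the statistic of the successful trial, which is at most $3\Lambda$. □

Since $1-f$ is also an ORT, the symmetric statement holds for high passes.

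### 4.2 Reducing error level by level

A deferred set is controlled only on average. However, the sets deferred by successive passes are nested, and their averages are alternately high and low. This forces them to shrink.

**Lemma 5.** *In a clean run, consider a bin $I$ of length $w$ holding a set $P_0$ of $m$ examples. Let $P_k$ be the set deferred by pass $k$. Put*
$$D=\sum_{i\in P_0}\operatorname{dist}(f^i,I),\qquad E=2\varepsilon m+4(d+1)\Lambda .$$
*Then $(w/3)\,|P_{2L}|\le5E+2D/L$.*

*Proof.* Let $v_k=(w/3)|P_k|$ and $\rho_k=\sum_{i\in P_k\setminus P_{k+1}}\operatorname{dist}(f^i,I)$. Then $\sum_k\rho_k\le D$.

For odd $k<2L$, Lemma 4 gives $\sum_{P_k}(b-f^i)\le E$ and $\sum_{P_{k+1}}(f^i-a)\le E$. Since $b-a=w/3$, and $f^i-b\le w/3+\operatorname{dist}(f^i,I)$,
$$v_{k+1}-2E\ \le\sum_{i\in P_k\setminus P_{k+1}}(f^i-b)\ \le\ v_k-v_{k+1}+\rho_k .$$
Even $k$ is symmetric. So for $1\le k<2L$,
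$$v_{k+1}\le v_k-v_{k+1}+2E+\rho_k .\tag{5}$$

Equivalently, $v_{k+1}\le v_k/2+E+\rho_k/2$. Iterating gives $v_L\le2^{1-L}n+2E+D/2\le3E+D$. Now sum (5) over $k=L,\dots,2L-1$. As $v_k$ is nonincreasing,
$$Lv_{2L}\le v_L+2LE+D\le5LE+2D .\qquad\square$$

Let $I_j(x)$ be the bin that $x$ reaches at level $j$, and let $D_j=\sum_{i=1}^n\operatorname{dist}(f^i,I_j(X^i))$.

**Lemma 6.** *In a clean run, $D_j=O(n\varepsilon_j)$ for $0\le j\le J$.*

*Proof.* We have $D_0=0$. Consider how the distance of an example changes from level $j$ to level $j+1$. It grows by at most $(f^i-b)_+$ if a low pass releases the example, and by at most $(a-f^i)_+$ if a high pass does. If the example is never released, it grows by at most $w_j/3$.

In a bin with $m$ examples, Lemma 4 bounds the total growth over released examples by $3\varepsilon_jm+8L(d+1)\Lambda_j$. Lemma 5 bounds the rest. Summing over at most $9/w_j$ bins and using (2),
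$$D_{j+1}\le(1+2/L)D_j+O(n\varepsilon_j).$$
The claim follows because $(1+2/L)^J\le e^2$ and the $\varepsilon_j$ increase geometrically. □

### 4.3 Proof of Theorem 4

Fix $x$ and put $e(x)=|G(x)-f(x)|$. Consecutive bins on the path of $x$ intersect. Hence $G(x)$ is within $\sum_{j'\ge j}w_{j'}\le4w_j$ of every point of $I_j(x)$, and
$$e(x)\le\operatorname{dist}(f(x),I_j(x))+4w_j .$$

If $e(x)>8w_J$, take the least $j$ with $e(x)>8w_j$. Then $j\geq1$, so $e(x)\le 8w_{j-1}\le11w_j$. Also $\operatorname{dist}(f(x),I_j(x))\ge e(x)/2$. In all cases, therefore,
$$e(x)^p\le(8w_J)^p+22\sum_{j=0}^Jw_j^{p-1}\operatorname{dist}(f(x),I_j(x)).$$
In a clean run, Lemma 6 now gives
$$\frac1n\sum_{i=1}^ne(X^i)^p=O\Big(\Delta^{p/3}+\sqrt\Delta\sum_{j=0}^Jw_j^{\,p-3/2}\Big)=O_p(r_p).\tag{6}$$
The sum is dominated by its last term when $p<3/2$ and by its first when $p>3/2$. This is the source of the threshold.

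It remains to pass from the sample to the distribution. The output belongs to a fixed family of $\exp(O(dL^2\Delta^{-1/3}))$ graphs. Apply (4) to the indicators $\mathbf 1[\,|G-f|>w_j]$, for all these graphs and all $j\le J$. The additive term is $O(\Delta^{2/3})$.

For $e\in[0,1]$, the quantities $w_J^p+e^p$ and $w_J^p+\sum_{j\le J}w_j^p\mathbf 1[e>w_j]$ agree up to an absolute constant factor. Hence (6) implies $\xi_p(G)=O_p(r_p+\Delta^{2/3})=O_p(r_p)$, simultaneously for all $p$. The total failure probability is at most $\delta/2+2e^{-L}\le\delta$. □

## 5 From graphs to orderly trees

One could try to fit an ORT to $G$ from the top down. But then the same errors of $G$ might mislead the fit at each of $d$ depths. We instead use $G$ only to select the examples that speak against a proposed split, and we let their labels decide. The argument applies to any predictor.

**Theorem 5.** *Let $f$ be an ORT. Given any $h:\mathcal X\to[0,1]$ and $n$ examples independent of $h$, the algorithm of Figure 3 outputs an ORT $T$ with $O(d\Delta^{-1/3})$ nodes. With probability at least $1-\delta$,*
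$$\xi_p(T)\le C_p\big(\xi_p(h)+\Delta^{p/3}\big)\qquad\text{for all }p\in(1,2].$$
*It uses at most $n$ evaluations of $h$ and $O(nd^2)$ further time.*

Let $s_0$ be the largest power of two not exceeding $\Delta^{1/3}$. The *scales* are $s=1/2,1/4,\dots,s_0$, and there are at most $L$ of them. Give each scale its own block of $n'=\lfloor n/L\rfloor$ examples, and put $\Lambda^s=840L^2/s$. Let $g_s^+(x)$ be the least multiple of $s$ that is at least $h(x)+s$. Let $g_s^-(x)$ be the greatest multiple of $s$ that is at most $h(x)-s$.

Each node has a subcube $Q$ and an interval $[u,v]$. A *proposal* $(\ell,\theta)$ consists of a literal on an attribute not fixed in $Q$ and a multiple $\theta\in[u,v]$ of $s_0/2$. It would create the low child $(Q\cap\ell,[u,\theta])$ and the high child $(Q\setminus\ell,[\theta,v])$. Its *witnesses* at scale $s$ are the following examples of block $s$:
$$U_s^+=\{i:X^i\in Q\setminus\ell,\ g_s^+(X^i)\in(u,\theta]\},\qquad U_s^-=\{i:X^i\in Q\cap\ell,\ g_s^-(X^i)\in[\theta,v)\}.$$
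Their statistics are
$$Z_s^+=\sum_{i\in U_s^+}\big(g_s^+(X^i)-Y^i-s/4\big),\qquad Z_s^-=\sum_{i\in U_s^-}\big(Y^i-g_s^-(X^i)-s/4\big).$$

> Start from $(\mathcal X,[0,1])$. At a node $(Q,[u,v])$:
>
> 1. If $u=v$, make a leaf with value $u$. Otherwise, if $Q=\{x\}$, make a leaf whose value is the point of $[u,v]$ nearest to $h(x)$.
> 2. If neither holds, try the proposals in turn. Each succeeds with probability $\sigma\big(L(2-\max_{s,\pm}Z_s^\pm/\Lambda^s)\big)$. Split by the first that succeeds, and recurse.
> 3. If none succeeds, make a leaf with value $u$.

*Figure 3: Converting a predictor to an ORT.*

*Proof of Theorem 5.* The output is orderly by construction. For any number $g$, the nodes with $g\in(u,v]$ lie on one path, and so do the nodes with $g\in[u,v)$. Every internal node has a multiple of $s_0/2$ in $(u,v]$, so there are at most $2d/s_0$ internal nodes. Likewise, at most $2d/s$ internal nodes can have witnesses at scale $s$.

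For the runtime, note that the internal nodes at one depth have disjoint subcubes and $O(1/s_0)$ thresholds in total. For each literal, prefix sums give all their statistics in time $O(n+L/s_0)=O(n)$.

*Accuracy of the trials.* Fix $s$. Condition on all attribute vectors and on the labels outside block $s$. An example is a witness for at most two successful proposals, one of each sign. Lemma 2 therefore applies with $\varepsilon=s/4$ and $A_k=U_s^+\cup U_s^-$. The union bound of Lemma 3 shows that, with probability at least $1-\delta/2$:

- every witness set $U$ at scale $s$ satisfies $|\sum_{i\in U}(Y^i-f^i)|\le s|U|/4+\Lambda^s$;
- a proposal succeeds if all its $Z_s^\pm\le\Lambda^s$, and fails if some $Z_s^\pm>3\Lambda^s$.

Assume that these hold.

*Some proposal succeeds.* By Lemma 1, there are a literal $\ell$ on a free attribute and a number $t$ with $f\le t$ on $Q\cap\ell$ and $f\ge t$ on $Q\setminus\ell$. (If $f$ is constant on $Q$, any free attribute will do.) If $t$ is a multiple of $s_0$, put $\theta_0=t$. Otherwise let $\theta_0$ be the midpoint of the two multiples adjacent to $t$. Let $\theta$ be the point of $[u,v]$ nearest to $\theta_0$.

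Every multiple of $s_0$ in $(u,\theta]$ is at most $t$, and every multiple in $[\theta,v)$ is at least $t$. Thus $f\ge g_s^+$ on $U_s^+$ and $f\le g_s^-$ on $U_s^-$. It follows that all $Z_s^\pm\le\Lambda^s$, so step 3 is never reached. Consequently $T(x)$ is always the point nearest to $h(x)$ in the interval of the leaf containing $x$.

*Witnesses are paid for by errors of $h$.* Write $e=|h-f|$ and $e_s=e\cdot\mathbf 1[e>s/4]$. For a successful proposal and $U=U_s^+$,
$$\sum_{i\in U}\big(g_s^+(X^i)-f^i\big)\le s|U|/2+4\Lambda^s .$$
Since $g_s^+-f\ge s-e\ge3s/4-e_s$, this gives
$$\frac s4|U|\le\sum_{i\in U}e_s(X^i)+4\Lambda^s .\tag{7}$$
The same bound holds for $U_s^-$.

Let $B_s=\{x:|T(x)-h(x)|\ge2s\}$. If $T(x)\ge h(x)+2s$, the lower endpoint rises along the path of $x$ from $0<g_s^+(x)$ to $T(x)\ge g_s^+(x)$. The other sign is symmetric. So every example of block $s$ in $B_s$ is a witness for some successful proposal. Summing (7) over the at most $2d/s$ relevant nodes, the fraction of block $s$ that lies in $B_s$ is
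$$O\big(s^{-1}\hat{\mathbf E}e_s+\Delta/s^3\big).$$

Given $h$, there are $\exp(O(dL/s_0))$ possible trees. In each block, apply (4) to their sets $B_s$, and separately to the single function $e_s$. With probability at least $1-\delta/2$, for all $s$,
$$\mathbf P[X\in B_s]=O\big(s^{-1}\mathbf Ee_s+\Delta/s^3+\Delta^{2/3}\big).$$

Finally, $|T-h|^p\le(2s_0)^p+\sum_s(4s)^p\mathbf 1_{B_s}$. For $p>1$ we also have $\sum_ss^{p-1}e_s=O_p(e^p)$ pointwise. Therefore
$$\mathbf E|T(X)-h(X)|^p=O_p\big(s_0^p+\xi_p(h)+\Delta s_0^{p-3}+\Delta^{2/3}\big)=O_p\big(\xi_p(h)+\Delta^{p/3}\big).$$
The triangle inequality completes the proof. □

*Proof of Theorem 1.* Apply Theorem 4 to half of the sample, and Theorem 5 with $h=G$ to the other half, each with confidence parameter $\delta/2$. This changes $\Delta$ by a constant factor and proves the claim for $p>1$. For $p=1$, use $\xi_1\le\xi_{5/4}^{4/5}$. □

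## 6 Conclusions

Up to logarithms, learning an unknown orderly tree from $n$ examples has the same minimax rate as isotonic regression with $n/d$ examples. A polynomial-time algorithm attains this rate for $p\le3/2$, and its output is itself an orderly tree. For larger $p$ it attains $(d/n)^{1/2}$, and a better exponent would detect planted cliques in hypergraphs.

We have not determined the logarithmic factors. We also do not know whether the randomized trials are necessary, or whether the lower bound follows from the planted clique conjecture for ordinary graphs.

## A Planted cliques in hypergraphs

We prove Theorem 3. Constants here may depend on $c$, $\gamma$ and $p$. Suppose that the learner exists. We may take $\gamma<1/2$ and rational. Put $\alpha=(1-\gamma)/2$, and fix an integer $k\ge c+2$ so large that
$$(k-2)(1/2+\gamma)>k(1-\alpha).$$
Given a $k$-uniform hypergraph on $N$ vertices, put
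$$\kappa=\lfloor N^\alpha\rfloor,\qquad d=\lceil N^{(k-2)/(c-1)}\rceil,\qquad n=\lceil d^c\rceil .$$
Then $d\ge N$ and $n/d=\Theta(N^{k-2})$. By the choice of $k$,
$$(d/n)^{1/2+\gamma}\binom Nk=o\Big(\binom\kappa k\Big).\tag{8}$$

**The sample.** Form $\lfloor d/N\rfloor$ disjoint groups of $N$ attributes. Place the input hypergraph on a uniformly random group, and independent draws from $\mathcal H_k(N,\kappa)$ on the others. A *cell* is a $k$-subset of one group. Let $X$ be the indicator vector of a uniformly random cell.

There are $M=\Theta(dN^{k-1})$ cells, so $n/M=O(1/N)$. Since $M$ is polynomial in $N$, there is a constant $R$ with $M(n/M)^{R+1}=o(1)$. Thus, with probability $1-o(1)$, no cell is drawn more than $R$ times in $n$ draws.

Let $q=2^{-1/R}$, and give each cell $R$ bits. If the cell is an edge, the bits are all ones. Otherwise they are independent Bernoulli($q$) bits conditioned on not being all ones. Successive draws of a cell use its successive bits as labels. If a cell runs out of bits, the test below answers "not planted."

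Condition on the planted vertex sets. Because $q^R=1/2$, the bits of a cell outside the cliques are exactly independent Bernoulli($q$) variables. Different cells are independent. Up to total variation $o(1)$, the sample is therefore i.i.d. with regression function
$$f(x)=\begin{cases}1&\text{if }x_i=0\text{ for every attribute }i\text{ outside the cliques},\\ q&\text{otherwise.}\end{cases}$$
This is an ORT: test those attributes in turn, leaving for a low leaf on the first $1$.

**The test.** Run the learner to obtain $h$. Let $F$ be the set of cells of the input group that were never drawn and have $h>(1+q)/2$. Answer "planted" if $|F|\ge\frac12\binom\kappa k$ and at least three quarters of the cells in $F$ are edges. This takes polynomial time.

If the input is $\mathcal H_k(N)$, then given $F$, its edge indicators are independent fair bits. By Hoeffding's inequality the test errs with probability $o(1)$.

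If the input is $\mathcal H_k(N,\kappa)$, all groups are identically distributed. The position of the input group is therefore independent of $f$, the sample and $h$. On an exactly i.i.d. sample, the expected error on that group is at most $(d/n)^{1/2+\gamma}$. A cell on which $h$ and $f$ lie on opposite sides of $(1+q)/2$ has $|h-f|^p\ge((1-q)/2)^p$. By (8) and Markov's inequality, with probability $1-o(1)$ the group has only $o(\binom\kappa k)$ such cells.

The expected fraction of clique cells that were drawn is at most $n/M=o(1)$. Hence, with probability $1-o(1)$, the set $F$ differs from the set of clique cells in $o(\binom\kappa k)$ places, and the test answers "planted." This contradicts the conjecture. □

## B Proof of Lemma 2

Write $\pi$ for the outcome sequence and $\mathbf P_y$ for its law given labels $y$. Fix $i$, and let $y,y'$ differ only in coordinate $i$. Put $q_k=\sigma(z_k(y))$ and $q_k'=\sigma(z_k(y'))$. These are equal unless $i\in A_k$, in which case
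$$\frac{q_k}{q'_k}\le e^{\eta_k},\qquad\frac{1-q_k}{1-q_k'}=1+q_k\big(e^{z_k(y')-z_k(y)}-1\big)\le e^{2\eta_kq_k}.\tag{9}$$

Let $\chi_k$ indicate the success of trial $k$. For $u\in[0,1]$ we have $1-q(1-e^{-u})\le e^{-qu/2}$. Hence, under $\mathbf P_y$, the successive values of
$$\exp\Big(\sum_{k:\,i\in A_k}\frac{\eta_k}{\eta}\big(q_k/2-\chi_k\big)\Big)$$
form a supermartingale. By (b) and Markov's inequality,
$$\sum_{k:\,i\in A_k}\eta_kq_k\le42L\eta$$
except with $\mathbf P_y$-probability $e^{-L}$. For every $\pi$ satisfying this bound, (9) and (b) give
$$\mathbf P_y[\pi]\le e^{104L\eta}\,\mathbf P_{y'}[\pi].\tag{10}$$

Now define
$$W=\sum_{i\in U}(Y^i-f^i)-\varepsilon|U|,\qquad\varphi(w)=\min\{1,e^{\eta w-L}\},\qquad H_i(y)=\mathbf E\big[\mathbf 1[i\in U]\,\varphi(W)\mid Y=y\big].$$
For fixed $\pi$, changing one label changes $\varphi(W)$ by a factor of at most $e^\eta$. Since $105L\eta=\varepsilon/2$, (10) yields
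$$H_i(y)\le e^{\varepsilon/2}H_i(y')+e^{-L}\le(1+\varepsilon)H_i(y')+e^{-L}.$$

Fix all labels except the $i$th. The variable $Y^i-f^i$ has mean zero and absolute value at most $1$. Its product with $H_i$ therefore has expectation at most $\sup H_i-\inf H_i$, which is at most $\varepsilon\inf H_i+e^{-L}$. Averaging over the other labels,
$$\mathbf E\big[(Y^i-f^i-\varepsilon)H_i(Y)\big]\le e^{-L}.$$
Summing over $i$ gives $\mathbf E[W\varphi(W)]\le ne^{-L}$.

We have $w\varphi(w)\ge-e^{-L}/\eta$ for all $w$, and $w\varphi(w)\ge L/\eta$ for $w\ge L/\eta$. Consequently
$$\mathbf P[W\ge L/\eta]\le(\eta n+1)e^{-L}/L\le2ne^{-L}.$$
The same argument applies with $f^i-Y^i$ in place of $Y^i-f^i$. Since $L/\eta=210L^2/\varepsilon$, this proves (3). □

## C Minimax bounds for orderly regression trees

We prove Theorem 2.

**Upper bound.** Fix $\tau$. At any node of an ORT, either all leaves under the low child are below $\tau$, or all leaves under the high child are at least $\tau$. Following the other child shows that $\{f\ge\tau\}$ is a decision list of length at most $d$. There are $\exp(O(d\ln2d))$ such lists. So the class $\mathcal F_K$ of ORTs with values in $\{0,1/K,\dots,1\}$ satisfies $\ln|\mathcal F_K|=O(Kd\ln2d)$. Rounding $f$ down gives a member of $\mathcal F_K$ within $1/K$ of $f$.

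For $g\in\mathcal F_K$, the variable $(g(X)-Y)^2-(f(X)-Y)^2$ lies in $[-1,1]$. It has mean $\xi_2(g)$ and variance at most $4\xi_2(g)$. By Bernstein's inequality and a union bound, least squares over $\mathcal F_K$ has
$$\mathbf E\,\xi_2=O\big(K^{-2}+Kd\ln(2d)/n\big).$$
If $n<d\ln 2d$, the claim is trivial. Otherwise take $K=\lceil(n/(d\ln2d))^{1/3}\rceil$. Jensen's inequality gives the bound for $p<2$.

**Lower bound.** We use Assouad's method (see Tsybakov, 2009). Let $K$ be the largest power of two not exceeding $(n/d)^{1/3}$, and let $m=\lceil d/2\rceil$. Since $n\le2^d$, we have $\log_2K+m\le d$.

Let $X$ be uniform on $Km$ points $x_{j,i}$, for $0\le j<K$ and $1\le i\le m$. The first $\log_2K$ attributes of $x_{j,i}$ spell $j$ in binary, the next $m$ form the $i$th unit vector, and the rest are zero. For $\omega\in\{0,1\}^{K\times m}$, take Bernoulli labels with
$$f_\omega(x_{j,i})=\frac14+\frac{j+\omega_{j,i}}{4K}.$$
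An ORT computes these values. It reads $j$, most significant bit first. It then tests in turn the attributes $i$ with $\omega_{j,i}=1$, leaving for a high leaf on the first $1$.

All means lie in $[1/4,1/2]$. If $\omega$ and $\omega'$ differ in one entry, the Kullback–Leibler divergence between the two samples is at most
$$\frac n{Km}\cdot\frac{(4K)^{-2}}{3/16}=\frac n{3mK^3}\le6 .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-6}/2$. So, for uniformly random $\omega$, any estimator errs by at least $1/(8K)$ at each $x_{j,i}$ with probability at least $e^{-6}/4$. Its expected error is $\Omega(K^{-p})=\Omega((d/n)^{p/3})$. □
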